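# Dirichlet boundary control of quasilinear elliptic equations – a criterion for the existence of optimal solutions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dirichlet control problems with measurable and bounded controls are considered for the equation $-\operatorname{div}(A(x,w)\nabla w)+a_0w=f$ in a Lipschitz domain. The matrix $A$ is symmetric, uniformly elliptic, Lipschitz in $x$ and only measurable in $w$. We prove that every bounded solution has nontangential limits almost everywhere and that the set of admissible states is compact. An integral control cost yields optimal solutions for all continuous state costs if and only if its integrand is a convex function of $\int_0^uA(x,y)\nu\cdot\nu\,dy$, where $\nu$ is the normal. For $C^3$ domains and Lipschitz $A=A(w)$, the quadratic tracking problem with Tikhonov term is solvable for all bounded targets and all weights exactly if $yA'(y)\le A(y)$ a.e. on the control interval. The state is unique under a uniform exterior ball condition. In a Lipschitz domain it need not be unique, even for analytic $A$.

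**Keywords:** boundary control, quasilinear elliptic equations, existence theory, Fatou theorem

## 1. Introduction

The existence of an optimal control is usually derived from two facts: the state mapping turns weak into strong convergence, and the control cost is convex. Eppler and Unger (1997) showed that the first fact is not always needed. They treat a linear elliptic equation with the boundary condition $\partial_{\nu_A}w=b(w,u)$, which is nonlinear in a measurable and bounded control. Weak limits of controls then give the wrong state. Nevertheless the set of states is compact, and every problem without control cost is solvable. With a control cost one needs a convexity condition of Cesari type or some special structure, see for instance Lou (2003).

In this paper we ask what remains of this theory if the nonlinearity is moved from the boundary condition into the leading coefficients, and the control is the boundary value itself. The model is stationary heat conduction in an anisotropic body with temperature dependent conductivity (Hlaváček, Křížek and Malý, 1994), controlled by the surface temperature. The conductivity may jump, as it does at a phase transition.

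For a linear principal part, bounded Dirichlet controls are handled by transposition, see Casas and Raymond (2006). For state dependent coefficients, distributed and Neumann controls were studied by Casas and Tröltzsch (2009) and Casas and Dhamo (2011). We know of no existence theory for measurable Dirichlet controls in this case. If $A=k(w)I$ and there are no lower order terms, the Kirchhoff transformation reduces the equation to Laplace's, where the results of Dahlberg (1977) apply. For a general matrix there is no such transformation, and it is not even clear that a limit of states has boundary values. For linear equations with rough coefficients the elliptic measure may be singular (Caffarelli, Fabes and Kenig, 1981). For the $p$-Laplacian the Fatou theorem is false (Wolff, 2007; Akman, Lewis and Vogel, 2020).

We show that boundary values do exist, in every Lipschitz domain and without continuity of $A$ in the state. Moreover, the Kirchhoff transformation survives on the boundary, with the normal conductivity $A\nu\cdot\nu$ in place of $k$. The transformed control passes to weak limits and plays the role of $b(w,u)$ in Eppler and Unger (1997). This gives a necessary and sufficient condition on an integral control cost for solvability with all continuous state costs (Theorem 5.1). Ordinary convexity is not sufficient, although the control enters linearly. For smooth data independent of $x$, the condition is already necessary for quadratic tracking (Theorem 5.2).

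Working with the set of states is essential here. We prove that the state is unique under a uniform exterior ball condition, but we also construct a Lipschitz domain in which one control has two states.

Several tools are borrowed. The coordinates in Section 3 are those of Dahlberg, Kenig and Stein, and the integrations by parts are modelled on Kenig and Pipher (2001). Their theorem requires a Carleson condition on the gradient of the coefficients, which is not available here. The passage from weak to strong traces by rescaling is in the spirit of Vasseur (2001). The uniqueness proof uses Kruzhkov's doubling of variables; for anisotropic diffusion compare Chen and Perthame (2003) and Chen and Karlsen (2005). The counterexample adds oscillations scale by scale, as Wolff (2007) did.

## 2. Preliminaries

We study the problem

$$\Phi(w,u)=G(w)+H(u)=\min! \tag{1}$$

subject to

$$-\operatorname{div}(A(x,w)\nabla w)+a_0w=f\ \text{ in }\Omega,\qquad w=u\ \text{ on }\Gamma, \tag{2}$$

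$$u\in\mathcal U^{ad}. \tag{3}$$

The following assumptions hold throughout.

**(A1)** $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded domain which locally lies above the graph of a Lipschitz function. Its boundary is $\Gamma$, and $\nu$ is the outer unit normal.

**(A2)** $\mathcal U^{ad}=\{u\in L_\infty(\Gamma)\mid a\le u\le d\text{ a.e.}\}$ with real numbers $a<d$.

**(A3)** $G$ is continuous on $L_2(\Omega)$, and $H(u)=\int_\Gamma h(x,u(x))\,dS$ with a bounded Carathéodory function $h$ on $\Gamma\times[a,d]$.

**(A4)** $A$ is a Borel function on $\overline\Omega\times\mathbb R$ with values in the symmetric matrices, and for all $x,x',y$
$$\mu^{-1}I\le A(x,y)\le\mu I,\qquad |A(x,y)-A(x',y)|\le L|x-x'|.$$

**(A5)** $0\le a_0\in L_\infty(\Omega)$, and $f\in L_p(\Omega)$ for some $p>n/2$.

A *bounded solution* is a function $w\in H^1_{loc}(\Omega)\cap L_\infty(\Omega)$ which satisfies the differential equation in (2) in the sense of distributions. It solves a linear equation with bounded measurable coefficients and right hand side $F=f-a_0w\in L_p(\Omega)$. We may therefore use Caccioppoli's and Harnack's inequalities, the weak maximum principle, and the Hölder estimates of De Giorgi and Nash (Gilbarg and Trudinger, 1983, Chapter 8).

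We say that $w$ has the *trace* $u$ if, for almost every $x_0\in\Gamma$ and every $C$, we have $w(x)\to u(x_0)$ as $x\to x_0$ with $|x-x_0|\le C\operatorname{dist}(x,\Gamma)$. The boundary condition in (2) is understood in this sense.

Finally we put

$$\beta(x,y)=\int_0^yA(x,\tau)\nu(x)\cdot\nu(x)\,d\tau,\qquad x\in\Gamma. \tag{4}$$

This function is increasing and bi-Lipschitz in $y$. We write $\beta(u)$ for $\beta(\cdot,u(\cdot))$, and "$\rightharpoonup$" for weak convergence in $L_2$.

## 3. The bounded solutions of the state equation

Since $A$ need not be continuous in $y$, we begin with a chain rule. Recall that $\nabla w=0$ a.e. on $w^{-1}(E)$ if $w\in H^1_{loc}$ and $E\subset\mathbb R$ is a null set.

**LEMMA 3.1** *(i) If $v,w\in H^1_{loc}(\Omega)$ are continuous, then $Z(x)=\int_{v(x)}^{w(x)}A(x,\tau)\,d\tau$ belongs to $H^1_{loc}$, and*

$$|\partial_iZ-A(x,w)\partial_iw+A(x,v)\partial_iv|\le L|w-v|\quad\text{a.e.} \tag{5}$$

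*(ii) Let $A_k=A$, or let $A_k$ be mollifications of $A$ in $y$ with radii tending to zero. Every uniformly bounded sequence of solutions $w_k$ for the matrices $A_k$ has a subsequence which converges locally uniformly to a bounded solution for $A$.*

**Proof:** (i) If $A(x,\cdot)$ is replaced by $A(x_0,\cdot)$, the left side of (5) vanishes by the chain rule for Lipschitz functions of one variable. This replacement changes $Z$ by a function whose $i$th derivative is at most $L|w-v|+L|x-x_0|(|\partial_iw|+|\partial_iv|)$, as one sees on lines. Now let $x_0\to x$ within a countable dense set.

(ii) By the interior estimates we may assume that $w_k\to w$ locally uniformly, and that locally $A_k(x,w_k)\nabla w_k\rightharpoonup J$ and $|\nabla w_k|\rightharpoonup g$. For fixed $x_0$,
$$A_k(x_0,w_k)\nabla w_k=\operatorname{div}\int_0^{w_k}A_k(x_0,\tau)\,d\tau\rightharpoonup A(x_0,w)\nabla w .$$
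Hence $|J-A(x_0,w)\nabla w|\le L|x-x_0|g$ a.e. As before this gives $J=A(x,w)\nabla w$. □

Near a boundary point we write $\Omega=\{(s,x_n)\mid x_n>\varphi(s)\}$ with a compactly supported Lipschitz function $\varphi$. Let $\gamma$ be an even mollifier. For $t>0$ put

$$\psi(s,t)=t+(\gamma_{c_0t}*\varphi)(s),\qquad X(s,t)=(s,\psi(s,t)),\qquad N=(-\nabla_s\psi,1),$$

with $c_0$ so small that $1/2\le\psi_t\le3/2$. Then $X$ is a bi-Lipschitz map of the upper half space onto the epigraph of $\varphi$.

Let $\Pi(s,r)=B(s,r)\times(0,r)$. We fix $r_0\le1/3$ such that $X$ maps $\Pi(0,3r_0)$ into the coordinate neighbourhood, and set

$$\Pi=\Pi(0,r_0),\qquad\theta=|\psi_t-1|+t|D^2\psi|+\sqrt t .$$

The functions $\psi_t-1$ and $tD^2\psi$ are convolutions of $\nabla\varphi$ with dilates of smooth, compactly supported kernels of mean zero. Plancherel's theorem, applied globally and locally, gives

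$$\iint(\theta-\sqrt t)^2\,\frac{ds\,dt}t\le C\|\nabla\varphi\|_{L_2}^2,\qquad \iint_{\Pi(s,r)}\theta^2\,\frac{ds\,dt}t\le Cr^{n-1}\quad(r\le1). \tag{6}$$

For a bounded solution $w$ and a number $y_0$ we define, as functions of $(s,t)$,

$$W=w\circ X,\qquad B=\int_{y_0}^WA(X,\tau)\,d\tau,\qquad V=BN\cdot N,$$
$$\alpha=A(X,W)N\cdot N,\qquad e=\psi_t\,(A\nabla w\cdot\nabla w)\circ X .$$

Here $|B|$, $|V|$ and $|W-y_0|$ are comparable, and so are $\alpha e$ and $|\nabla W|^2$. We write $F$ also for $F\circ X$. The essential feature of the next identity is that its remainder contains no term quadratic in $\nabla W$.

**LEMMA 3.2** *Let $\Lambda$ be a $C^2$ function on an open interval. In every open part of $\Pi(0,3r_0)$ where $V$ takes values in this interval,*

$$\partial_t\Lambda(V)=\operatorname{div}E-t\Lambda''(V)\,\alpha e+R \tag{7}$$

*in the sense of distributions, where*
$$|E|\le C|\Lambda'|\,(t|\nabla W|+|V|\theta),$$
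$$|R|\le C(|\Lambda'|+|V\Lambda''|)\,(\theta|\nabla W|+|V|\theta^2/t)+C|\Lambda'|\,t|F| .$$
*The constant $C$ does not depend on $w$, $y_0$ and $\Lambda$.*

**Proof:** We call a term negligible if it has the form $\operatorname{div}E+R$ with these bounds. Note that $t\le\theta$ and $1\le\theta^2/t$. By (5),

$$\nabla B_{ij}=a_{ij}\nabla W+O(|V|),\qquad\nabla V=\alpha\nabla W+O(|V|\theta/t). \tag{8}$$

Let $J=(A\nabla w)\circ X$, $q=J\cdot N$ and $\mathcal J=(\psi_tJ_1,\dots,\psi_tJ_{n-1},q)$. The equation reads $\operatorname{div}\mathcal J=-\psi_tF$, and $\mathcal J\cdot\nabla W=e$. Therefore
$$\operatorname{div}(t\Lambda'\mathcal J)=\Lambda'q+t\Lambda''\alpha e+O(|V\Lambda''|\theta|\nabla W|)-t\Lambda'\psi_tF,$$
so that $\Lambda'q+t\Lambda''\alpha e$ is negligible.

It remains to show that $\Lambda'(q-V_t)$ is negligible. We have $(\nabla w)\circ X=(\nabla_sW,0)+NW_t/\psi_t$ and $N_t=-(\nabla_s\psi_t,0)$. Together with (8) this gives
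$$q-V_t=\sum_{i<n}\Big(2(BN)_i\,\partial_i\psi_t+\sum_{j\le n}N_j\,\partial_iB_{ij}\Big)+O(\theta|\nabla W|+|V|).$$
After multiplication by $\Lambda'$, each term of the sum has the form $g\,\partial_ik$ with $i<n$. For $g,k\in H^1_{loc}$,
$$g\,\partial_ik=\partial_t(tg\,\partial_ik)-\partial_i(tg\,\partial_tk)-t(\partial_tg\,\partial_ik-\partial_ig\,\partial_tk).$$
In all cases $t|g||\nabla k|$ obeys the bound for $E$. We estimate the last term.

If $g=2\Lambda'(BN)_i$ and $k=\psi_t$, it obeys the bound for $R$, because $t|\nabla k|\le\theta$ and
$$|\nabla g|\le C(|\Lambda'|+|V\Lambda''|)(|\nabla W|+|V|\theta/t).$$

If $g=\Lambda'N_j$ and $k=B_{ij}$, then
$$\nabla g=\Lambda''N_j\alpha\nabla W+O\big((|\Lambda'|+|V\Lambda''|)\theta/t\big),\qquad\nabla k=a_{ij}\nabla W+O(|V|).$$
The two leading parts are parallel, so their contribution to the determinant vanishes. The other products obey the bound for $R$. □

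**THEOREM 3.1** *Every bounded solution has a trace. If uniformly bounded solutions $w_k$ converge locally uniformly to $w$, then their traces satisfy $\beta(u_k)\rightharpoonup\beta(u)$.*

**Proof:** Both assertions are local. We take $y_0=0$ and fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $[0,1]$ and $\chi=1$ on $[2,\infty)$.

*Step 1: an energy estimate.* Choose $\Lambda=V^2/2$. Test (7) with $\eta\,\chi(t/\tau)$, where $\eta$ is a cut-off function equal to one on $\Pi$ and to zero outside $\Pi(0,2r_0)$. By Caccioppoli's inequality, the means of $t^2|\nabla W|^2$ over Whitney cubes are bounded. Hence the terms with $\Lambda(V)$ and $E$ are bounded uniformly in $\tau$. The term $\theta|\nabla W|$ in $R$ is absorbed by Young's inequality and (6). Letting $\tau\to0$ we obtain

$$\iint_\Pi\rho\le C,\qquad\rho:=t|\nabla W|^2+\theta^2/t+t|F|. \tag{9}$$

The constant depends on $w$ and $\varphi$ only through bounds for $|w|$ and $|\nabla\varphi|$.

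*Step 2: a weak trace.* Now choose $\Lambda=V$. Then $|E|^2/t+|R|\le C\rho$, and in particular $\tau^{-1}\iint_{\Pi\cap\{t<2\tau\}}|E|\to0$. Let $V_0\in L_\infty$ be a weak limit of $\tau^{-1}\int\chi'(t/\tau)V(\cdot,t)\,dt$ along a sequence $\tau\to0$. Testing as before gives

$$\int\eta(s,0)V_0(s)\,ds=\iint(-V\eta_t+E\cdot\nabla\eta-R\eta) \tag{10}$$

for all $\eta\in C^1(\overline\Pi)$ which vanish near the top and the lateral boundary.

*Step 3: nontangential limits.* The finite measure $\rho\,ds\,dt$ does not charge the plane $t=0$. By the density theorem for measures (Ambrosio, Fusco and Pallara, 2000, Theorem 2.56),
$$r^{1-n}\iint_{\Pi(s_0,r)}\rho\to0\qquad\text{for a.e. }s_0 .$$
Let such an $s_0$ also be a Lebesgue point of $V_0$ and $\nabla\varphi$. Put $x_0=X(s_0,0)$ and $N_0=(-\nabla\varphi(s_0),1)$.

The functions $W(s_0+rs,rt)$ are equicontinuous on compact subsets of $\{t>0\}$, and their gradients tend to zero in $L_{2,loc}$. So every sequence $r\to0$ has a subsequence along which they converge locally uniformly to a constant $y$. The rescaled fields $N$ tend to $N_0$.

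Insert $r^{1-n}\eta((s-s_0)/r,t/r)$ in (10), where $\eta$ vanishes outside $\Pi(0,1)$ and $\int\eta(s,0)\,ds=1$. The term with $R$ tends to zero. So does the term with $E$, since
$$r^{-n}\iint_{\Pi(s_0,r)}|E|\le C\Big(r^{1-n}\iint_{\Pi(s_0,r)}\rho\Big)^{1/2}.$$
We obtain $V_0(s_0)=|N_0|^2\beta(x_0,y)$. Thus $y$ does not depend on the subsequence, and it is the nontangential limit of $w$ at $x_0$. Hence the trace $u$ exists, and

$$V_0=(1+|\nabla\varphi|^2)\,\beta(u). \tag{11}$$

*Step 4: weak continuity.* For small $r$ choose $\chi_r(t)$ equal to one for $t\le r^2$ and to zero for $t\ge r$, with $|\chi_r'|\le2/(t|\log r|)$. Insert $\eta(s)\chi_r(t)$ in (10). We have $\int t\chi_r'^2\,dt\le4/|\log r|$. By the Cauchy–Schwarz inequality, Lemma 3.2 and (9),

$$\Big|\int\eta V_0\,ds+\iint\eta\chi_r'V\Big|\le C_\eta\Big(|\log r|^{-1/2}+\Big(\iint_{\Pi\cap\{t<r\}}\theta^2/t\Big)^{1/2}\Big). \tag{12}$$

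The right side is the same for all $w_k$ and for $w$, and it tends to zero with $r$. For fixed $r$, the double integral on the left converges as $k\to\infty$. In view of (11) this proves the second assertion. □

**Remark 1:** In Step 4 the graph may vary as well. Suppose that the $\varphi_k$ have uniformly bounded supports and Lipschitz constants, and that $\nabla\varphi_k\to\nabla\varphi$ in $L_2$. By the first estimate in (6), applied to $\varphi_k-\varphi$, the right sides of (12) converge. Hence the functions (11) still converge weakly.

Values given only almost everywhere might fail to control the solution. The next theorem excludes this.

**THEOREM 3.2** *Every $u\in L_\infty(\Gamma)$ is the trace of at least one bounded solution. Each such solution satisfies*

$$\|w\|_{L_\infty(\Omega)}\le\|u\|_{L_\infty(\Gamma)}+C\|f\|_{L_p(\Omega)}, \tag{13}$$

*and it belongs to $C(\overline\Omega)$ if $u$ is continuous.*

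**Proof:** Let $u\ge y_1$ a.e. near $x_0\in\Gamma$. We claim that $l:=\liminf_{x\to x_0}w\ge y_1$. Suppose that $l<y_1$, and choose points $X(s_k,t_k)\to x_0$ with $W(s_k,t_k)\to l$. By Harnack's inequality, $W(s_k+t_ks,t_kt)\to l$ locally uniformly in $\{t>0\}$.

Fix $\varepsilon>0$ and take $y_0=l-\varepsilon$. Then $V\ge\varepsilon/(2\mu)$ near $x_0$, and we may use (7) with $\Lambda=\log$. The test function is $\eta_k^2$, where $\eta_k=\eta((s-s_k)/t_k,t/t_k)$. Here $\eta\ge0$ vanishes outside $\Pi(0,1)$, $\eta_t\le0$ and $\int\eta(s,0)^2ds=1$. Testing up to $t=0$ is justified as in Step 2 above.

The term $t\alpha e/V^2$ absorbs all terms containing $\nabla W$. By (6) we get
$$-\iint\partial_t(\eta_k^2)\log V-\int(\eta_k^2\log V)\big|_{t=0}\,ds\ \ge\ -Ct_k^{n-1}-\frac C\varepsilon\iint_{\Pi(s_k,t_k)}t|F|,$$
with $C$ independent of $\varepsilon$. The last integral is $o(t_k^{n-1})$ because $p>n/2$. Dividing by $t_k^{n-1}$ and letting $k\to\infty$ yields
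$$\log(C\varepsilon)-\log\big((y_1-l)/\mu\big)\ge-C.$$
This is false for small $\varepsilon$, and the claim follows.

The claim applies to $-w$ too. This proves the continuity statement, and (13) follows from the weak maximum principle.

For Lipschitz $u$ and for $A$ mollified in $y$, Schauder's fixed point theorem gives a solution in $H^1(\Omega)$. Its Hölder norm on $\overline\Omega$ is bounded independently of the mollification, so Lemma 3.1 gives a solution for $A$ itself.

For general $u$, take uniformly bounded Lipschitz functions $u_k\to u$ a.e. By (13) and Lemma 3.1, a subsequence of the solutions converges to a bounded solution. By Theorem 3.1 its trace $\tilde u$ satisfies $\beta(\tilde u)=\beta(u)$, hence $\tilde u=u$. □

**Definition 3.1** *A pair $(w,u)$ is admissible if $u\in\mathcal U^{ad}$ and $w$ is a bounded solution with trace $u$. The set of these $w$ is denoted by $\mathcal W^{ad}$. Problem (1)–(3) consists in minimizing $\Phi$ over all admissible pairs.*

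## 4. Uniqueness of the state

We first derive an inequality of Kato type.

**LEMMA 4.1** *Let $w,v$ be bounded solutions and $z=(w-v)^+$. There are measurable functions $\bar A$ and $\mathbf b$ with $\mu^{-1}I\le\bar A\le\mu I$ and $|\mathbf b|\le nL$ such that*

$$\int_\Omega z\,(\bar A:D^2\phi+\mathbf b\cdot\nabla\phi)\,dx\ge0\qquad\text{for }0\le\phi\in C_c^\infty(\Omega). \tag{14}$$

**Proof:** For positive definite symmetric matrices put
$$D(A_1,A_2)=(A_1-A_2)(A_1+A_2)^{-1}(A_1-A_2).$$
Then
$$(A_1\xi_1-A_2\xi_2)\cdot(\xi_1-\xi_2)\ge-D(A_1,A_2)\xi_1\cdot\xi_2 .$$
Indeed, after simultaneous diagonalization this reduces to $4a_1a_2/(a_1+a_2)\le2\sqrt{a_1a_2}$.

For small $\zeta\in\mathbb R^n$ let $v_\zeta=v(\cdot+\zeta)$, $A_1=A(x,w)$ and $A_2=A(x+\zeta,v_\zeta)$. Put $T_\varepsilon(\tau)=\min(\tau^+/\varepsilon,1)$. Testing the equations for $w$ and $v_\zeta$ with $T_\varepsilon(w-v_\zeta)\phi$ gives

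$$\int T_\varepsilon(w-v_\zeta)(A_1\nabla w-A_2\nabla v_\zeta)\cdot\nabla\phi\le\int T_\varepsilon'(w-v_\zeta)\,D\nabla w\cdot\nabla v_\zeta\,\phi+o(1). \tag{15}$$

Since $a_0\ge0$, the term $o(1)$ tends to zero with $\zeta$, uniformly in $\varepsilon$.

We average (15) over $|\zeta|<\delta$ with a mollifier $\gamma_\delta(\zeta)$. For fixed $x$ let
$$P(\zeta)=\int_{-\infty}^{v(x+\zeta)}T_\varepsilon'(w(x)-\tau)\,D(A_1,A(x+\zeta,\tau))\,d\tau,$$
$$\omega_\varepsilon(x)=\frac1\varepsilon\int_{w(x)-\varepsilon}^{w(x)}|A_1-A(x,\tau)|\,d\tau .$$
Since $D$ is quadratic in the difference of its arguments, $|P|\le C(\delta^2+\omega_\varepsilon)$. The proof of (5) shows that
$$|\partial_{\zeta_j}P-T_\varepsilon'(w-v_\zeta)\,D\,\partial_jv_\zeta|\le C(\delta+\omega_\varepsilon).$$
After one integration by parts in $\zeta$, the average of the integral on the right of (15) is therefore at most
$$C\int(\delta+\omega_\varepsilon/\delta)\,|\nabla w|\,\phi\,dx.$$

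By (A4), almost every $y$ is a Lebesgue point of $A(x,\cdot)$ for all $x$ simultaneously. Hence $\omega_\varepsilon\to0$ a.e. on $\{\nabla w\ne0\}$. We let $\varepsilon\to0$ and then $\delta\to0$. The two fluxes agree a.e. on $\{w=v\}$, so we obtain
$$\int_{\{w>v\}}(A(x,w)\nabla w-A(x,v)\nabla v)\cdot\nabla\phi\,dx\le0 .$$
Apply (5) to $z\bar A:=\int_v^{\max(w,v)}A(x,\tau)\,d\tau$ and integrate by parts. This gives (14). □

**THEOREM 4.1** *Let $\Omega$ satisfy a uniform exterior ball condition, as convex domains and $C^{1,1}$ domains do. Then bounded solutions $w_1,w_2$ with traces $u_1,u_2$ satisfy*
$$\|(w_1-w_2)^+\|_{L_1(\Omega)}\le C\|(u_1-u_2)^+\|_{L_1(\Gamma)} .$$
*In particular, every control has exactly one state.*

**Proof:** Consider all exterior balls $B(\xi,r)$ of the given radius which touch $\Gamma$. For large $k$, the functions $e^{-kr}-e^{-k|x-\xi|}$ satisfy
$$\bar A:D^2\phi+\mathbf b\cdot\nabla\phi\le-c_1<0\quad\text{in }\Omega$$
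for all constant $\bar A,\mathbf b$ with the bounds of Lemma 4.1. Their infimum is Lipschitz, is comparable to $\operatorname{dist}(x,\Gamma)$, and satisfies the same inequalities in the sense of distributions. Its mollifications $\phi_\delta$ satisfy them pointwise, and hence also for variable $\bar A,\mathbf b$.

Let $\Xi$ be smooth and convex, with $\Xi=0$ below $\tau$, $\Xi'=1$ above $2\tau$ and $\Xi''\le2/\tau$. For $\delta$ much smaller than $\tau$ we may insert $\Xi(\phi_\delta)$ in (14), where $z=(w_1-w_2)^+$. This gives
$$c_1\int_\Omega z\,\Xi'(\phi_\delta)\,dx\le\frac C\tau\int_{\{\operatorname{dist}(x,\Gamma)<C\tau\}}z\,dx .$$
The assertion follows as $\tau\to0$, by nontangential and dominated convergence. □

Some condition on the domain beyond (A1) is needed. For the rest of this section let $n=2$, $a_0=f=0$, $0<\ell\le1/2$ and

$$A(y)=I+\frac12\begin{pmatrix}\cos y&\sin y\\ \sin y&-\cos y\end{pmatrix}. \tag{16}$$

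We shall corrugate the boundary and let two sets of data oscillate with it. The data will approach each other while the solutions stay apart.

For a slope $m$ we use the coordinates $\sigma=x_1$ and $t=x_2-mx_1$. With $N=(-m,1)$ put
$$\alpha(m,y)=A(y)N\cdot N,\qquad K(m,y)=\int_0^y\alpha(m,\tau)\,d\tau,\qquad\kappa=\frac{\sqrt3-i\alpha_m}{2\alpha}.$$
Since $\det A=3/4$, the function $e^{i\sigma-\kappa t}$ solves the equation with the constant matrix $A(y)$.

If $\kappa_y=0$, then $\alpha_y=\alpha_{my}=0$, that is, $A'(y)N=0$. This is impossible because $A'(y)$ is invertible. By periodicity, $|\kappa_y|$ has a positive lower bound for $|m|\le1$.

We write $\langle\cdot\rangle$ for the mean over $0\le\sigma\le2\pi$. For $b\in\{0,1\}$ and $\eta\in\mathbb C$ let
$$Q(m,y,\eta)=\frac{\alpha_y}\alpha|\eta|^2-2b\operatorname{Im}(\kappa\eta).$$
A *cell solution* is a bounded solution in $\{t>\varepsilon b(\sin\sigma-1)\}$ which is continuous up to the boundary.

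**LEMMA 4.2** *Let $W$ be a cell solution with boundary values $y+\varepsilon\operatorname{Re}(\eta e^{i\sigma})+\varepsilon^2g(\sigma)$, where $g$ is $2\pi$-periodic. Then*
$$\langle K(m,W|_{t=0})\rangle=K(m,y)+\tfrac14\alpha\varepsilon^2\big(4\langle g\rangle+Q(m,y,\eta)\big)+o(\varepsilon^2)$$
*as $\varepsilon\to0$, uniformly for bounded $m$, $y$, $\eta$ and $\|g\|_{C^2}$.*

**Proof:** Bounded solutions above a Lipschitz graph obey the maximum principle, by the boundary Hölder estimate on large balls. Thus $(W-y)/\varepsilon$ is bounded. By the De Giorgi and Schauder estimates it has a uniformly Hölder continuous gradient up to the boundary.

Along any sequence $\varepsilon\to0$ with convergent parameters, every limit is a bounded solution of the constant coefficient problem in $\{t>0\}$. It therefore equals $\operatorname{Re}(\eta e^{i\sigma-\kappa t})$. Integrating $W_t$ from the boundary up to $t=0$ gives
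$$W|_{t=0}=y+\varepsilon\operatorname{Re}(\eta e^{i\sigma})+\varepsilon^2g-\varepsilon^2b(1-\sin\sigma)\operatorname{Re}(\kappa\eta e^{i\sigma})+o(\varepsilon^2).$$
Expand $K$ to second order and take the mean. □

**LEMMA 4.3** *There are a bounded open set $\mathcal O\subset(-\ell,\ell)\times\mathbb R$ containing the origin and smooth functions $Y,\Psi$ of $(m,y)$, with $Y>y$ in $\mathcal O$ and $Y=y$ on $\partial\mathcal O$, such that the following holds. For every point of $\mathcal O$ there are a neighbourhood $U$ and numbers $b\in\{0,1\}$, $\eta\in\mathbb C$, $c\in\mathbb R$, $\varepsilon_0\in(0,1]$ for which the curves*
$$\pi(\sigma)=\big(m+\varepsilon b\cos\sigma,\ y+\varepsilon\operatorname{Re}(\eta e^{i\sigma})+\varepsilon^2c\big),\qquad(m,y)\in U,\quad0\le\varepsilon\le\varepsilon_0,$$
*have these properties:*

*(a) They lie in a compact subset of $\mathcal O$, and $\langle\Psi(\pi)\rangle\ge\Psi(m,y)+\varepsilon^2$.*

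*(b) All cell solutions $W$ and $\tilde W$ with boundary values $\pi_2$ and $Y(\pi)$, respectively, satisfy*
$$\langle K(m,W|_{t=0})\rangle\le K(m,y),\qquad\langle K(m,\tilde W|_{t=0})\rangle\ge K(m,Y(m,y)).$$

**Proof:** With a large $M$ and a small $\varrho>0$ we set
$$k=K/M,\qquad\omega=1-m^2/\ell^2-k^2,\qquad\mathcal O=\{\omega>0\},$$
$$z=\omega^2/\alpha,\qquad Y=y+\varrho z .$$
The data $Y(\pi)$ have the form required in Lemma 4.2. Their amplitude is $\tilde\eta=bY_m+Y_y\eta$, and $\langle g\rangle=\tilde c+O(\varepsilon)$ with
$$4\tilde c=4cY_y+b^2Y_{mm}+2bY_{my}\operatorname{Re}\eta+Y_{yy}|\eta|^2 .$$
For (b) it therefore suffices to have, at the given point,

$$4c+Q(m,y,\eta)<0<4\tilde c+Q(m,Y,\tilde\eta). \tag{17}$$

At first take $4c=-Q(m,y,\eta)$. Then the right expression in (17) vanishes for $\varrho=0$. Using $\operatorname{Im}\kappa=-\alpha_m/(2\alpha)$, we find that its derivative with respect to $\varrho$ at zero is
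$$\mathcal L=P_y|\eta|^2+2bP_m\operatorname{Re}\eta+b^2\frac{(\alpha z_m)_m}\alpha+2bz\operatorname{Im}(\kappa_y\bar\eta),$$
where $P=(\alpha z)_y/\alpha=-4k\omega/M$.

On $\overline{\mathcal O}$ we have $|k_m|+|k_{mm}|\le C|k|\le C$. Hence, with constants independent of $M$,
$$P_y=\frac{\alpha(8k^2-4\omega)}{M^2},\qquad P_m=O(1/M),$$
$$\frac{(\alpha z_m)_m}\alpha=\frac{2\omega_m^2}\alpha+O(\omega),\qquad\omega_m=-\frac{2m}{\ell^2}+O(k^2).$$
Fix a small $\omega_0>0$, independent of $M$, and distinguish three cases.

- If $\omega\le\omega_0\le k^2$, take $(b,\eta)=(0,1)$. Then $\mathcal L\ge4\alpha\omega_0/M^2$.
- If $\omega\le\omega_0$ and $k^2\le\omega_0$, then $|\omega_m|\ge1$. The choice $(b,\eta)=(1,0)$ gives $\mathcal L\ge1/\alpha$.
- If $\omega\ge\omega_0$, take $b=1$ and $|\eta|=M$ with $\operatorname{Im}(\kappa_y\bar\eta)=M|\kappa_y|$. Then $\mathcal L\ge c_1\omega_0^2M-C\ge1$ for large $M$.

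We fix such an $M$. Now $\mathcal L$ has a positive lower bound and the chosen $\eta$ are bounded. So one small $\varrho$ makes the right expression in (17) positive at all points. Decreasing $c$ slightly yields both inequalities.

The numbers $c$ are bounded as well. For $\Psi=M_1e^{M_0y}+M_2m^2$ we have
$$\langle\Psi(\pi)\rangle-\Psi(m,y)=\varepsilon^2\big(M_1M_0e^{M_0y}(c+M_0|\eta|^2/4)+M_2b^2/2\big)+O(\varepsilon^3).$$
In every case $\eta=1$ or $b=1$. If $M_0$, $M_1$, $M_2$ are chosen large in this order, the coefficient of $\varepsilon^2$ is at least $2$. This gives (a) for small $U$ and $\varepsilon_0$. □

**THEOREM 4.2** *For the matrix (16) there is a bounded Lipschitz domain in which $\operatorname{div}(A(w)\nabla w)=0$ has two different bounded solutions with the same trace. Its boundary is smooth except for one graph with Lipschitz constant at most $\ell$.*

**Proof:** *Configurations.* Let $\Omega_0$ be a smooth, bounded, convex domain in the upper half plane which contains $(-2,2)\times(0,2)$. Let $y_*>0$ satisfy $(0,y_*)\in\partial\mathcal O$. Choose a smooth function $y^0$ with $0\le y^0<y_*$ on $(-1,1)$ and $y^0=y_*$ elsewhere.

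A configuration is a pair of smooth functions $(\varphi,y)$ which equals $(0,y^0)$ outside a compact subset of $(-1,1)$ and satisfies $(\varphi',y)\in\mathcal O$ on $(-1,1)$. Replacing the segment $[-1,1]\times\{0\}$ of $\partial\Omega_0$ by the graph of $\varphi$ gives a smooth domain $\Omega_\varphi$, which contains $x^*=(0,1)$. Let $w$ and $\tilde w$ be the solutions in $\Omega_\varphi$ with the values $y$ and $Y(\varphi',y)$ on the graph, and $y_*$ on the rest of the boundary.

For $(0,y^0)$, the difference $\tilde w-w$ is nonnegative by Theorem 4.1 and is not identically zero. It solves a linear elliptic equation with locally bounded coefficients. By Harnack's inequality, $\tilde w(x^*)-w(x^*)>g_0$ for some $g_0>0$. We call a configuration good if it satisfies this inequality.

*One step.* Cover $\mathcal O$ by countably many sets $\{\chi_i>0\}$, where $\chi_i\in C_c^\infty(U)$ and $0\le\chi_i\le\varepsilon_0$ for some data $U,b,\eta,c,\varepsilon_0$ from Lemma 4.3. Given a good configuration and an index $i$, put $\varepsilon(s)=\chi_i(\varphi'(s),y(s))$ and
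$$\varphi_\delta=\varphi+\delta\varepsilon b(\sin(s/\delta)-1),\qquad y_\delta=y+\varepsilon\operatorname{Re}(\eta e^{is/\delta})+\varepsilon^2c .$$
By (a) this is a configuration for small $\delta$. Since $\varphi_\delta\le\varphi$, its solutions $w_\delta,\tilde w_\delta$ are defined on $\overline\Omega_\varphi$. We show that it is good for small $\delta$.

Magnify by the factor $1/\delta$ around points $(s_\delta,\varphi(s_\delta))$ with $s_\delta\in2\pi\delta\mathbb Z$ and $s_\delta\to s$. The rescaled boundaries and data are uniformly Lipschitz. By the boundary Hölder estimate, subsequences of the solutions converge, locally uniformly up to the boundary, to cell solutions as in (b) with the parameters $\varphi'(s),y(s),\varepsilon(s)$.

Consequently, on the graph of $\varphi$, the means of $K(\varphi',w_\delta)-K(\varphi',y)$ over the intervals $[s_\delta,s_\delta+2\pi\delta]$ are at most $o(1)$, uniformly in $s_\delta$. Every weak limit of $K(\varphi',w_\delta)$ is thus at most $K(\varphi',y)$. On this graph $K=(1+\varphi'^2)\beta$. By Theorems 3.1 and 4.1 in $\Omega_\varphi$, every limit of $w_\delta$ is at most $w$. In the same way every limit of $\tilde w_\delta$ is at least $\tilde w$. So the new configuration is good for small $\delta$.

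*Iteration.* Starting from $(0,y^0)$, we construct good configurations $(\varphi_j,y_j)$. At step $j$ we choose $i$ so that $\varepsilon_j=\chi_i(\varphi_j',y_j)$ satisfies
$$\int\varepsilon_j^2\,ds\ge\frac12\sup_l\int\chi_l(\varphi_j',y_j)^2\,ds ,$$
all integrals being over $(-1,1)$. The increment $d_j=\varphi_{j+1}'-\varphi_j'$ tends weakly to zero with $\delta$. By (a) we can take $\delta$ so small that
$$\int\Psi(\varphi_{j+1}',y_{j+1})\ge\int\Psi(\varphi_j',y_j)+\int\varepsilon_j^2-2^{-j},$$
$$\int d_j^2\le\int\varepsilon_j^2+2^{-j},\qquad\sum_{l<j}\Big|\int d_jd_l\Big|\le2^{-j}.$$

Since $\Psi$ is bounded on $\mathcal O$, the sum $\sum_j\int\varepsilon_j^2$ is finite. Hence $\varphi_j'\to\varphi'$ in $L_2$ for some $\varphi$ with $|\varphi'|\le\ell$. Moreover $\int\chi_l(\varphi_j',y_j)^2\to0$ for every $l$. Thus $(\varphi_j',y_j)$ approaches $\partial\mathcal O$ in measure, and $Y(\varphi_j',y_j)-y_j\to0$ in measure.

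Along a subsequence the two solutions converge locally uniformly in $\Omega_\varphi$. At $x^*$ the limits differ by at least $g_0$. Their traces agree on the graph by Remark 1, and both equal $y_*$ elsewhere. □

## 5. Existence of optimal solutions

We return to the general assumptions and introduce
$$I(x)=[\beta(x,a),\beta(x,d)],\qquad\mathcal B^{ad}=\{v\in L_2(\Gamma)\mid v(x)\in I(x)\text{ a.e.}\}.$$
The set $\mathcal B^{ad}$ is convex and weakly compact, and $\beta$ maps $\mathcal U^{ad}$ bijectively onto it. For $v\in I(x)$ we define the transformed integrand $\tilde h(x,v)$ by
$$\tilde h(x,\beta(x,y))=h(x,y).$$

**LEMMA 5.1** *The set $\mathcal W^{ad}$ is compact in $L_2(\Omega)$. The mapping $w\mapsto\beta(u)$, where $u$ is the trace of $w$, is continuous from $\mathcal W^{ad}$ onto $\mathcal B^{ad}$ with the weak topology.*

**Proof:** By (13) and Lemma 3.1, every sequence in $\mathcal W^{ad}$ has a subsequence which converges boundedly and locally uniformly to a solution. By Theorem 3.1 the transformed traces converge weakly to the transformed trace of the limit. The latter lies in the weakly closed set $\mathcal B^{ad}$, so the limit is admissible. Surjectivity follows from Theorem 3.2. □

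In particular, $L_2$ convergence and locally uniform convergence agree on $\mathcal W^{ad}$, so observations at interior points are covered too. The main theorem needs no uniqueness of the state.

**THEOREM 5.1** *Under (A1)–(A5) the following statements are equivalent.*

*(i) Problem (1)–(3) has a solution for every continuous functional $G$.*

*(ii) For almost every $x\in\Gamma$, the function $\tilde h(x,\cdot)$ is convex on $I(x)$.*

*In particular, the problem is always solvable if $H=0$.*

**Proof:** Put $\tilde H(v)=\int_\Gamma\tilde h(x,v)\,dS$. For an admissible pair let $J(w)=H(u)=\tilde H(\beta(u))$.

If (ii) holds, then $\tilde H$ is convex and continuous on $\mathcal B^{ad}$, hence weakly lower semicontinuous. By Lemma 5.1, $G+J$ is lower semicontinuous on the compact set $\mathcal W^{ad}$ and attains its minimum.

Suppose that (ii) fails. Consider the countably many functions which divide the intervals $I(x)$ in a fixed rational ratio. By continuity of $\tilde h(x,\cdot)$, two of them, $v'$ and $v''$, satisfy
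$$\tilde h(x,v')+\tilde h(x,v'')<2\,\tilde h\big(x,(v'+v'')/2\big)$$
on a set $E$ of positive measure. Choose $E_k\subset E$ with $1_{E_k}\rightharpoonup\frac121_E$. Let $v_k=v''$ on $E_k$ and $v_k=v'$ elsewhere. Then $v_k\rightharpoonup\bar v$ and $\lim\tilde H(v_k)<\tilde H(\bar v)$.

By Lemma 5.1, a subsequence of associated states converges to a state $\bar w$ with transformed trace $\bar v$. Thus $J$ is not lower semicontinuous at $\bar w$. Put
$$j(r)=\inf\{J(w)\mid w\in\mathcal W^{ad},\ \|w-\bar w\|_{L_2}\le r\},\qquad j_0=\lim_{r\downarrow0}j(r)<J(\bar w).$$
For $r>0$ the function $j_0-j(r)$ is bounded and nondecreasing, and it tends to zero with $r$. So there is a continuous $g$ with $g(0)=0$ and $g(r)>j_0-j(r)$ for $r>0$.

For $G(w)=g(\|w-\bar w\|_{L_2})$ we have $G+J>j_0$ on $\mathcal W^{ad}$, while the infimum equals $j_0$. Hence (i) fails. □

**Remark 2:** Condition (ii) holds for both $h=u$ and $h=-u$ only if $\beta(x,\cdot)$ is affine on $[a,d]$ for a.e. $x$. Hence the usual rule that a convex control cost guarantees existence is valid exactly when the normal conductivity is, almost everywhere, independent of the state on $[a,d]$.

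If the state is unique, complete continuity is recovered in the transformed variable, and the infimum can be identified. Let $\tilde h^{**}(x,\cdot)$ be the convex envelope of $\tilde h(x,\cdot)$ on $I(x)$, and put
$$H^{**}(u)=\int_\Gamma\tilde h^{**}(x,\beta(u))\,dS.$$

**LEMMA 5.2** *Assume a uniform exterior ball condition, and let $w(u)$ be the state of $u$. For admissible controls, $w(u_k)\to w(u)$ in $L_2(\Omega)$ if and only if $\beta(u_k)\rightharpoonup\beta(u)$. Moreover,*

$$\inf\Phi=\min_{u\in\mathcal U^{ad}}\big(G(w(u))+H^{**}(u)\big). \tag{18}$$

**Proof:** By Theorem 4.1 the mapping of Lemma 5.1 is injective, hence a homeomorphism. The minimum in (18) exists by Theorem 5.1, and it is not larger than $\inf\Phi$.

Conversely, by the relaxation theorem for integral functionals (Ekeland and Temam, 1976, Chapter IX), every $v\in\mathcal B^{ad}$ is the weak limit of some $v_k\in\mathcal B^{ad}$ with $\tilde H(v_k)\to\int_\Gamma\tilde h^{**}(x,v)\,dS$. The associated states converge, which gives the reverse inequality. □

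The functional constructed in Theorem 5.1 may look artificial. For smooth data, however, the ordinary tracking functionals already force (ii).

**THEOREM 5.2** *Let $\Gamma$ be of class $C^3$, let $A$ and $h$ be independent of $x$, and let $A$ be Lipschitz in $y$. The problem*

$$\tfrac12\|w-w_d\|_{L_2(\Omega)}^2+\lambda H(u)=\min!\qquad\text{subject to (2), (3)} \tag{19}$$

*is solvable for all $w_d\in L_\infty(\Omega)$ and all $\lambda>0$ if and only if (ii) holds. If (ii) fails, then for every sufficiently small $\lambda>0$ there is a bounded target for which (19) has no solution. For $h(u)=u^2/2$, condition (ii) is equivalent to the matrix inequality*

$$yA'(y)\le A(y)\qquad\text{for a.e. }y\in[a,d]. \tag{20}$$

**Proof:** Sufficiency follows from Theorem 5.1. For the converse, let $\tilde h(x_0,\cdot)$ be nonconvex.

*A smooth supporting slope.* On some interval $[v_0,v_3]$ the function $\tilde h(x_0,\cdot)$ lies strictly above a chord whose end points are on either side of this interval. By continuity the same is true for $x$ near $x_0$. For these $x$, the envelope $\tilde h^{**}(x,\cdot)$ is smaller than $\tilde h(x,\cdot)$ on $[v_0,v_3]$. It is therefore affine there, with some slope $\sigma_0(x)$.

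Fix $v_1,v_2,y_-,y_+$ such that, near $x_0$,
$$v_0<\beta(x,y_-)<v_1<v_2<\beta(x,y_+)<v_3.$$
For $i=1,2$, the number $\tilde h^{**}(x,v_i)$ is the least value at $v_i$ of the chords joining $(\beta(x,y),h(y))$ and $(\beta(x,y'),h(y'))$, where $a\le y\le y_-$ and $y_+\le y'\le d$. These values are $C^2$ functions of $x$ with uniform bounds. So $\tilde h^{**}(\cdot,v_i)$ is semiconcave in local coordinates, and $\sigma_0$ is a difference of convex functions.

A convex function coincides with a $C^2$ function outside a set of arbitrarily small measure (Alberti, 1994). Hence there is $\sigma\in C^2(\Gamma)$ with $\sigma=\sigma_0$ on a set $E$ of positive measure.

Let $\bar v=v_1$ on $E$. Elsewhere let $\bar v(x)$ be the smallest minimizer of $\tilde h(x,v)-\sigma(x)v$ on $I(x)$. Then $\bar v$ is measurable, and

$$\tilde h(x,v)\ge\tilde h^{**}(x,\bar v)+\sigma(x)(v-\bar v)\qquad\text{for all }v\in I(x). \tag{21}$$

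Let $(\bar w,\bar u)$ be the admissible pair with $\beta(\bar u)=\bar v$. By construction, $H(\bar u)>H^{**}(\bar u)$.

*The target.* Put $r=\operatorname{dist}(\cdot,\Gamma)$ and extend $\sigma$ to a $C^2$ function. Choose $\phi\in C^2(\overline\Omega)$ with $\phi=-\sigma r$ near $\Gamma$. For an admissible pair $(w,u)$, the matrix $Z=\int_{\bar w}^wA(\tau)\,d\tau$ satisfies $\sum_{i,j}\partial_i\partial_jZ_{ij}=a_0(w-\bar w)$.

Test this equation with $\phi\,\chi(r/\tau)$, where $\chi$ is as in Theorem 3.1. On the strip $\tau<r<2\tau$, the Hessian of the test function is
$$-\sigma\,\partial_r^2\big(r\chi(r/\tau)\big)\,\nabla r\otimes\nabla r+O(1).$$
The factor $\partial_r^2(r\chi(r/\tau))$ is $O(1/\tau)$ and has integral one. Nontangential convergence thus gives, as $\tau\to0$,
$$\int_\Gamma\sigma\,(\beta(u)-\bar v)\,dS=\int_\Omega\big(Z:D^2\phi-a_0(w-\bar w)\phi\big)\,dx .$$

Set $g=A(\bar w):D^2\phi-a_0\phi\in L_\infty(\Omega)$. Since $A$ is Lipschitz, $Z=A(\bar w)(w-\bar w)+O(|w-\bar w|^2)$. With (21) we obtain
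$$H(u)\ge H^{**}(\bar u)+\int_\Omega g\,(w-\bar w)\,dx-C\|w-\bar w\|_{L_2}^2 .$$
For $w_d=\bar w+\lambda g$ and $\lambda\le1/(4C)$, the objective $\Phi$ of (19) therefore satisfies
$$\Phi(w,u)\ge\tfrac12\|\bar w-w_d\|_{L_2}^2+\lambda H^{**}(\bar u)+\tfrac14\|w-\bar w\|_{L_2}^2 .$$
By (18), the infimum of $\Phi$ is at most the sum of the first two terms on the right. So only $(\bar w,\bar u)$ could be optimal. It is not, because $H(\bar u)>H^{**}(\bar u)$.

*The Tikhonov term.* By continuity, (ii) holds for a.e. $x$ if and only if it holds for all $x$, and every unit vector is a normal of $\Gamma$. For $h=u^2/2$, the derivative of $\tilde h(x,\cdot)$ at $\beta(x,y)$ is $y/(A(y)\nu\cdot\nu)$. It is nondecreasing in $y$ for all unit vectors $\nu$ exactly if (20) holds. □

**Remark 3:** Let $A(y)=\operatorname{diag}(1+y^2,1)$ for $y\in[a,d]$, extended by constants. Then the tracking problem with Tikhonov term on a disc is solvable for all bounded targets and all weights if and only if $[a,d]\subset[-1,1]$.

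## 6. Concluding remarks

Of the two methods in Eppler and Unger (1997), the one based on compactness of $\mathcal W^{ad}$ carries over to (2) in every Lipschitz domain. Complete continuity requires the change of variable (4) and some condition on the domain, since by Theorem 4.2 there may be no state mapping at all.

Only those directions which occur as normals enter the criterion, so existence depends on the position of the body relative to its anisotropy. For example, let $a_{11}=a_{22}=2$ and $a_{12}=\sin w$. On a square parallel to the axes we have $\beta(x,y)=2y$, and every convex $h$ gives existence. After an arbitrarily small nonzero rotation of the square, (ii) fails even for $h=u$.

One question is left open. We do not know whether the state is unique in every domain of class $C^1$. The graph in Theorem 4.2 has an arbitrarily small Lipschitz constant, but our construction then needs controls of large amplitude. The existence criterion of Theorem 5.1 does not depend on the answer.
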